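# A Short Proof of Stability for Online Learning of Residual Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun et al. correct the model behind a legged robot's controller by least squares on a sliding window. For ordinary least squares with exact labels, bounded inputs and a full-rank window, they prove that a controller tolerant of small prediction errors stabilizes the outputs if the dynamics drift slowly enough. Their proof uses two lemmas, an intermediate claim and a comparison of matrix norms. We give a direct proof in a few lines, with no lemmas. It writes the current input as a combination of past inputs, so that the prediction error is the same combination of past drifts. Under the same assumptions, this also removes the factor $\sqrt d$ from their condition, where $d$ is the number of outputs.**

***Index Terms*—Model Learning for Control, Least Squares, Legged Robots**

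## I. INTRODUCTION

A controller that learns during deployment must predict the present from data generated by slightly different dynamics. For control-affine systems, Sun et al. [1] fit an affine residual model to the last $k$ samples. Their main theorem says how slowly the dynamics must drift for this model to keep the controller stable.

The proof in [1] first shows that the learned *parameters* are accurate. It bounds their error one output at a time, over a feasible set of parameter sequences, and then reassembles the rows through a second matrix norm.

The controller, however, only needs an accurate *prediction* at the input it applies. We bound this prediction error directly, for all outputs at once. The complete proof is in Subsection II-C. Sections III and IV give further consequences of the same calculation, and the proof does not depend on them.

### A. Related Work

*1) The original theorem:* The setting, assumptions and stability statement are from [1], whose proof is the only published one we know. Like that proof, ours uses the normal equations and accumulates the drift over the window. It uses none of the auxiliary results of [1].

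*2) Reproducing weights:* A least squares prediction is a weighted sum of labels, and its weights reproduce the model class exactly. This classical idea drives our proof. It is the standard way to analyze moving least squares [2] and local polynomial regression [3, Sec. 1.6], and it underlies direct weight optimization [4]. Data-driven control similarly expresses new trajectories as combinations of recorded ones [5], including with affine dynamics and sliding windows [6].

*3) Sliding-window identification:* Strelnikova et al. [7] treat the variation of a local affine model as a disturbance, and apply the standard least squares error bound to the parameters. Our identity (8) is the standard error formula evaluated at the current input, so we claim no novelty for the identity itself. Our contribution is to show that it replaces the whole analysis of [1] and improves the conclusion.

*4) Non-stationary bandits:* The bias of ridge regression under drift is studied in [8], with corrected analyses in [9], [10]. The bound in [10] measures drift by path length and has a factor of the square root of the covariate dimension. The theorem of [1] has no such factor.

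### B. Conventions

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. Commas concatenate horizontally and semicolons vertically. Following [1], a bar marks the nominal model, a hat its true discrepancy from the plant, and a tilde the learned estimate of that discrepancy. Sums over $s$ run over the window $s=t-k,\dots,t-1$. As in [1], we consider only timesteps $t$ at which the window is full.

## II. METHOD

### A. Plant and Residual Model

The input $\mathbf u_t\in\mathbb R^m$ and output $\mathbf y_t\in\mathbb R^d$ obey

$$\ddot{\mathbf y}_t=\boldsymbol\alpha_t\mathbf u_t+\boldsymbol\beta_t,\qquad \|\mathbf u_t\|<B. \tag{1}$$

The controller aims to stabilize $\boldsymbol\eta=[\mathbf y;\dot{\mathbf y}]$, but knows only nominal parameters $\bar{\boldsymbol\alpha}_t,\bar{\boldsymbol\beta}_t$. Set $\hat{\boldsymbol\alpha}_t=\boldsymbol\alpha_t-\bar{\boldsymbol\alpha}_t$ and $\hat{\boldsymbol\beta}_t=\boldsymbol\beta_t-\bar{\boldsymbol\beta}_t$. The *label* at time $t$ is what the nominal model misses:

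$$\mathbf r_t:=\ddot{\mathbf y}_t-(\bar{\boldsymbol\alpha}_t\mathbf u_t+\bar{\boldsymbol\beta}_t)=\hat{\boldsymbol\alpha}_t\mathbf u_t+\hat{\boldsymbol\beta}_t. \tag{2}$$

This is equation (7) of [1]. The definitions printed below that equation have tildes where the equation requires bars, and we have corrected this misprint.

### B. Learning on a Sliding Window

Let $\mathbf z_s=[\mathbf u_s;1]$, and let $\mathbf U'\in\mathbb R^{k\times(m+1)}$ have the rows $\mathbf z_s^\top$ of the current window. Write

$$\mathbf M=\mathbf U'^\top\mathbf U'=\sum_s\mathbf z_s\mathbf z_s^\top,\qquad \sigma=\sigma_{\min}(\mathbf U'),$$

so that $\sigma^2$ is the smallest eigenvalue of $\mathbf M$. These quantities depend on $t$.

Ordinary least squares (OLS) chooses $\tilde{\mathbf A}_t=[\tilde{\boldsymbol\alpha}_t,\tilde{\boldsymbol\beta}_t]$ to minimize $\sum_s\|\mathbf r_s-\mathbf A\mathbf z_s\|^2$ over $\mathbf A$. Setting the gradient to zero gives the normal equations

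$$\tilde{\mathbf A}_t\mathbf M=\sum_s\mathbf r_s\mathbf z_s^\top. \tag{3}$$

The prediction error of the corrected model is

$$\mathbf e_t:=\ddot{\mathbf y}_t-\big((\bar{\boldsymbol\alpha}_t+\tilde{\boldsymbol\alpha}_t)\mathbf u_t+\bar{\boldsymbol\beta}_t+\tilde{\boldsymbol\beta}_t\big)=\mathbf r_t-\tilde{\mathbf A}_t\mathbf z_t. \tag{4}$$

### C. Theoretical Analysis

Both assumptions are those of [1].

*Assumption 1:* There is a tolerance $\epsilon>0$ such that the controller stabilizes $\boldsymbol\eta$ if $\|\mathbf e_t\|<\epsilon$ for all $t$.

*Assumption 2:* For all $t$, $\|\hat{\boldsymbol\alpha}_{t+1}-\hat{\boldsymbol\alpha}_t\|<\delta_\alpha$ and $\|\hat{\boldsymbol\beta}_{t+1}-\hat{\boldsymbol\beta}_t\|<\delta_\beta$.

The analysis in [1] is for OLS on the exact labels (2), and takes $\mathbf M$ to have full rank. We state this as $\sigma>0$, since $k\ge m+1$ alone does not ensure it.

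***Theorem 1:*** *Consider the plant (1) with the OLS estimator (3). Under Assumption 2, at every timestep with $\sigma>0$,*

$$\|\mathbf e_t\|\le\frac{B+1}{\sigma}\,k\sqrt k\,(B\delta_\alpha+\delta_\beta). \tag{5}$$

*If Assumption 1 also holds, and at every timestep $\sigma>0$ and*

$$\frac{(B+1)^2\sqrt d}{\sigma}\,k\sqrt k\,(\delta_\alpha+\delta_\beta)<\epsilon, \tag{6}$$

*then the controller stabilizes $\boldsymbol\eta$. This remains true with $\sqrt d$ deleted from (6).*

The statement with condition (6) is Theorem 1 of [1]. As there, the type of stability is whichever one Assumption 1 provides.

*Proof of Theorem 1:* Let $\mathbf v=\mathbf M^{-1}\mathbf z_t$, and give sample $s$ the weight $w_s=\mathbf z_s^\top\mathbf v$. By the definition of $\mathbf M$ and by (3),

$$\sum_s w_s\mathbf z_s=\mathbf M\mathbf v=\mathbf z_t, \tag{7a}$$

$$\sum_s w_s\mathbf r_s=\tilde{\mathbf A}_t\mathbf M\mathbf v=\tilde{\mathbf A}_t\mathbf z_t, \tag{7b}$$

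$$\sum_s w_s^2=\mathbf v^\top\mathbf M\mathbf v=\mathbf z_t^\top\mathbf M^{-1}\mathbf z_t\le\frac{(B+1)^2}{\sigma^2}. \tag{7c}$$

Multiply (7a) on the left by $[\hat{\boldsymbol\alpha}_t,\hat{\boldsymbol\beta}_t]$ and subtract (7b). By (2) and (4), this gives

$$\mathbf e_t=\sum_s w_s\Big[(\hat{\boldsymbol\alpha}_t-\hat{\boldsymbol\alpha}_s)\mathbf u_s+(\hat{\boldsymbol\beta}_t-\hat{\boldsymbol\beta}_s)\Big]. \tag{8}$$

Each $s$ is at most $k$ steps from $t$, so by Assumption 2 each bracket has norm at most $k(B\delta_\alpha+\delta_\beta)$. By Cauchy–Schwarz and (7c), $\sum_s|w_s|\le\sqrt k\,(B+1)/\sigma$. The product of these two bounds is (5).

Finally, $B\delta_\alpha+\delta_\beta\le(B+1)(\delta_\alpha+\delta_\beta)$. So (6), with or without $\sqrt d$, gives $\|\mathbf e_t\|<\epsilon$ for all $t$, and Assumption 1 applies. ∎

## III. APPLICATIONS

The same weights handle two situations outside Theorem 1. In each, the controller is stable under Assumption 1 if the stated bound applies and is below $\epsilon$ at every timestep. Both propositions are proved in the appendix.

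### A. Windows without Excitation

The method of [1] is motivated by learning only near the current trajectory, yet (6) requires excitation in every input direction. For prediction, it suffices that the current input is an affine combination of recent ones.

***Proposition 1:*** *Let (1) and Assumption 2 hold, allowing $\sigma=0$. If $\mathbf z_t=\sum_s c_s\mathbf z_s$ for some $\mathbf c\in\mathbb R^k$, then every OLS solution satisfies*

$$\|\mathbf e_t\|\le\|\mathbf c\|\,k\sqrt k\,(B\delta_\alpha+\delta_\beta).$$

*If $\mathbf u_t$ is in the convex hull of the window's inputs, one can take $\|\mathbf c\|\le1$.*

### B. Ridge Regression on Noisy Labels

The experiments in [1] use ridge regression, and their hardware labels come from noisy acceleration estimates. Write $\hat{\mathbf A}_t=[\hat{\boldsymbol\alpha}_t,\hat{\boldsymbol\beta}_t]$, and let $\|\cdot\|_F$ be the Frobenius norm.

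***Proposition 2:*** *Let (1) and Assumption 2 hold, allowing $\sigma=0$. Suppose $\tilde{\mathbf A}_t$ minimizes $\sum_s\|\mathbf r_s+\mathbf n_s-\mathbf A\mathbf z_s\|^2+\lambda\|\mathbf A\|_F^2$, where $\lambda>0$ and $\|\mathbf n_s\|\le\nu$. Then*

$$\|\mathbf e_t\|\le\frac{(B+1)\sqrt k}{\sqrt{\sigma^2+\lambda}}\Big(k(B\delta_\alpha+\delta_\beta)+\nu\Big)+\frac{\lambda(B+1)}{\sigma^2+\lambda}\,\|\hat{\mathbf A}_t\|.$$

The last term cannot be dropped, because ridge regression is biased even without drift or noise. The proof includes an example.

## IV. RESULTS ON TIGHTNESS

The factor $k\sqrt k/\sigma$ in (5) is attained up to a constant. Take $m=d=1$, an even $k$, and $0<\gamma\le1$. Let $u_s=\gamma$ on the older half of the window, $u_s=-\gamma$ on the newer half, and $u_t=1$. Then $\mathbf M=\operatorname{diag}(k\gamma^2,k)$ and $\sigma=\gamma\sqrt k$. The weights on the two halves are $(1+1/\gamma)/k$ and $(1-1/\gamma)/k$, respectively.

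With $\hat\alpha_s=0$ and $\hat\beta_s=s\delta$ for some $\delta>0$, identity (8) gives

$$e_t=\delta\sum_{j=1}^k j\,w_{t-j}=\delta\left(\frac{k+1}{2}+\frac{k}{4\gamma}\right)>\frac{k\sqrt k\,\delta}{4\sigma}.$$

The hypotheses of (5) hold for all $B>1$, $\delta_\alpha>0$ and $\delta_\beta>\delta$. As these constants approach their lower limits, the right side of (5) tends to $2k\sqrt k\,\delta/\sigma$, which is within a factor of 8 of the true error. This example concerns prediction from prescribed inputs. It does not show that (6) is necessary for stability.

## V. DISCUSSION

Identity (8) explains why the auxiliary steps of [1] can be removed. The weights are scalars shared by all outputs, so there is no reduction to rows and no factor $\sqrt d$. The drifts of $\hat{\boldsymbol\alpha}$ and $\hat{\boldsymbol\beta}$ appear separately, so no lemma on concatenated matrices is needed. The identity is exact for the actual trajectory, so there is no maximization over feasible parameter sequences. It also holds when $\mathbf u_t$ depends on the learned model, as it does in closed loop.

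Assumption 1 remains a hypothesis on the controller, and Sun et al. note that their quadrupedal baseline does not satisfy it. Establishing it for such controllers, and covering the first $k$ steps before the window fills, are questions outside both their theorem and ours.

## APPENDIX

### A. Proofs

*1) Proof of Proposition 1:* The vector $\mathbf z_t=\mathbf U'^\top\mathbf c$ lies in the range of $\mathbf U'^\top$, which equals the range of $\mathbf M$. Choose $\mathbf v$ with $\mathbf M\mathbf v=\mathbf z_t$, and set $\mathbf w=\mathbf U'\mathbf v$. Every OLS solution satisfies (3), so (7a), (7b) and (8) still hold. In place of (7c),

$$\|\mathbf w\|^2=\mathbf v^\top\mathbf M\mathbf v=\mathbf v^\top\mathbf U'^\top\mathbf c=\mathbf w^\top\mathbf c\le\|\mathbf w\|\,\|\mathbf c\|.$$

Thus $\sum_s|w_s|\le\sqrt k\,\|\mathbf c\|$, and we bound the brackets in (8) as before. For a convex combination, $\|\mathbf c\|\le\sum_s c_s=1$. ∎

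*2) Proof of Proposition 2:* Let $\mathbf M_\lambda=\mathbf M+\lambda\mathbf I$, with $\mathbf I$ the identity matrix. The normal equations are $\tilde{\mathbf A}_t\mathbf M_\lambda=\sum_s(\mathbf r_s+\mathbf n_s)\mathbf z_s^\top$. With $\mathbf v=\mathbf M_\lambda^{-1}\mathbf z_t$ and $w_s=\mathbf z_s^\top\mathbf v$,

$$\sum_s w_s\mathbf z_s=\mathbf z_t-\lambda\mathbf v,\qquad \sum_s w_s(\mathbf r_s+\mathbf n_s)=\tilde{\mathbf A}_t\mathbf z_t,$$

$$\sum_s w_s^2\le\mathbf v^\top\mathbf M_\lambda\mathbf v\le\frac{(B+1)^2}{\sigma^2+\lambda}.$$

Multiplying the first equation by $\hat{\mathbf A}_t$ and subtracting the second gives

$$\mathbf e_t=\sum_s w_s\big[(\hat{\mathbf A}_t-\hat{\mathbf A}_s)\mathbf z_s-\mathbf n_s\big]+\lambda\hat{\mathbf A}_t\mathbf v.$$

Each bracket has norm at most $k(B\delta_\alpha+\delta_\beta)+\nu$, and $\|\mathbf v\|\le(B+1)/(\sigma^2+\lambda)$. Cauchy–Schwarz now gives the bound.

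For the example, take $d=1$, no noise, and $\hat{\mathbf A}_s=\mathbf z_t^\top$ for all $s$, with $t$ fixed. Then $\delta_\alpha$ and $\delta_\beta$ can be arbitrarily small, but $e_t=\lambda\,\mathbf z_t^\top\mathbf M_\lambda^{-1}\mathbf z_t>0$. ∎
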